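\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\smoo}{{\ttfamily FedSMOO}}
\newcommand{\dimer}{{\ttfamily FedDimer}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\title{Implicit Bias of Dynamic Regularized Sharpness Aware Minimization in Federated Learning:\\ When Consistency Yields Global Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated variants of sharpness aware minimization (SAM) are meant to steer the shared model toward a flat minimum of the global loss. Their convergence theorems bound the gradient norm, which cannot tell one minimum from another. We determine how such methods move along a manifold of minima, for non-convex losses and with no bound on heterogeneity. For \smoo{} we prove that the local perturbations do agree with the server's, but that the server's perturbation need not find the sharpest direction. With full participation it changes sign in every round and runs a power iteration on $H^2+4V$, where $H$ is the global Hessian and $V$ is the variance of the client Hessians. With sampled clients and inconsistent local optima it follows the gradient of the previous cohort. In both cases we derive the limiting flow with an error bound, and in both cases the flow can lead to the \emph{sharpest} global minimum. We then give \dimer, which has the same cost per round and provably follows the gradient flow of the top eigenvalue of the global Hessian, under arbitrary heterogeneity, partial participation and any number of local steps.
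\end{abstract}

\section{Introduction}

An overparameterized model in federated learning (FL) has many minimizers, and a large family of algorithms uses SAM \citep{foret} in the hope of choosing a flat one. The first of them let each client perturb the model along its own gradient \citep{qu,cal22}. \citet{smoo} argued that flat local losses need not give a flat global loss. Their algorithm \smoo{} uses two sets of multipliers. A dynamic regularizer makes the local models agree, and an ADMM-type correction makes the local perturbations agree. The intended outcome is a flat minimum of the global loss, even when the clients are very different.

The existing analysis does not say whether this happens. It bounds $\Vert\nabla f\Vert$ and uses only the length of the perturbation, so it would read the same for a perturbation pointing anywhere. For centralized SAM much more is known. Near a manifold of minima, full-batch SAM follows the gradient flow of the top Hessian eigenvalue \citep{wen}. We ask two questions. Which flow does \smoo{} follow? Can a federated method follow the flow of the global sharpness however the data are split?

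We answer both in the regime of small steps and small radius. Table~\ref{tab} lists the answers. The main difficulty is that the perturbation of \smoo{} does not settle down near a minimum. It is produced by a nonsmooth inner loop whose multipliers act on the server as an uncontrolled, time-varying gain. We handle the inner loop by an exact energy identity, and the server by a Lyapunov function that works for every gain sequence.

\begin{table}[h]
\centering\small
\caption{Motion along the manifold of minima $\Gamma$ with $n$ of $m$ clients active. Here $P$ projects onto the tangent space, $\Lambda$ is the top eigenvalue of $H$, $v$ is the top eigenvector of $H^2+4V$, and $\Sigma_n$ is the covariance of the normalized cohort gradient. All four methods use the dynamic regularizer.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Clients & Velocity & Depends on the split through & Result\\
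\midrule
Local SAM & $n\le m$ & $-\nabla_\Gamma\frac1m\sum_i\Vert\nabla f_i\Vert$ & client gradients & Proposition~\ref{prop:local}\\
\smoo & $n=m$ & $-\frac12P\nabla^3f[vv^\top]$ & client Hessians & Theorem~\ref{thm:full}\\
\smoo & $n<m$ & $-\frac12P\nabla^3f[\Sigma_n]$ & client gradients & Theorem~\ref{thm:part}\\
\dimer & $n\le m$ & $-\frac12\nabla_\Gamma\Lambda$ & nothing & Theorem~\ref{thm:dimer}\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We derive the limiting flow of \smoo{} under full and partial participation. Under full participation its correction removes gradient heterogeneity from the limit entirely. If the client Hessians agree, it descends the global sharpness.
\item We show that this fails under Hessian heterogeneity, and under client sampling even when the Hessians agree. On an explicit two-client problem, \smoo{} performs gradient \emph{ascent} on the global sharpness.
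\item We propose \dimer{} and prove that it descends the global sharpness under arbitrary heterogeneity. Like \smoo, it uses two gradients per local step and two vectors per message.
\end{itemize}

\section{Related Work}

\textbf{FL:} Local training \citep{fedavg} on heterogeneous data causes client drift, which control variates \citep{scaffold} and dynamic regularization \citep{feddyn} correct. After \smoo, several methods estimated a global perturbation in other ways \citep{fan,cal25,nsam,vssam}. Their convergence results concern stationarity. The recent account of \citet{suntao} notes that the guarantee for \smoo{} concerns the gradient of the training loss with a shrinking radius. It also computes the first-order gap between the local and shared SAM objectives, and Proposition~\ref{prop:local} is the dynamical counterpart of that computation. \citet{lim} derive a modified loss for {\ttfamily FedSAM} by backward error analysis. We know of no published result that identifies the minimum selected by a federated method with a shared perturbation.

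\textbf{SAM:} \citet{bartlett} show that SAM bounces along the top eigenvector of a quadratic, and \citet{wen} obtain its limiting flows. These are the closest results to ours. The description of an optimizer by a slow flow on a manifold of minima follows \citet{li}, and \citet{gu} apply it to local SGD with identically distributed workers. The ingredients of \dimer{} are known in centralized settings. Two gradients at $w\pm s$ drive both a translation and a rotation in the dimer method \citep{dimer}, the rotation is the rule of \citet{oja}, and symmetric random perturbations are used by \citet{nso}. \citet{luo} add an eigenvector estimate to SAM. Our contribution on that side is the federated guarantee.

\section{Rethinking \smoo{} Algorithm}

\subsection{Preliminaries}

\paragraph{Dynamic regularization.}
The global loss is $f=\frac1m\sum_{i=1}^mf_i$. In round $t$ a cohort $S_t$ of $n$ clients is active. Each of them starts from $w_{i,0}=w^t$ and takes $K$ steps
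\begin{equation}\label{eq:local}
w_{i,k+1}=w_{i,k}-\eta\big[\hat g_{i,k}-\lambda_i^t+(w_{i,k}-w^t)/\beta\big].
\end{equation}
With $w_i^t=w_{i,K}$, the round ends with
\begin{equation}\label{eq:dyn}
\lambda_i^{t+1}=\lambda_i^t-\frac{w_i^t-w^t}{\beta}\quad(i\in S_t),\qquad
w^{t+1}=\frac1n\sum_{i\in S_t}w_i^t-\beta\lambda^{t+1},
\end{equation}
where $\lambda^t=\frac1m\sum_{i=1}^m\lambda_i^t$. Inactive clients keep their variables. Write $N(z)=z/\Vert z\Vert$, with $N(0)$ any unit vector. \emph{Local SAM} with radius $r$ uses $\hat g_{i,k}=\nabla f_i\big(w_{i,k}+rN(\nabla f_i(w_{i,k}))\big)$.

\paragraph{\smoo.}
Algorithm~1 of \citet{smoo} also keeps a global perturbation $s^t$ of length $r$ and multipliers $\mu_i^t$. Starting from $\mu_{i,0}=\mu_i^t$, it uses
\begin{equation}\label{eq:smoo}
\hat s_{i,k}=rN\big(\nabla f_i(w_{i,k})-\mu_{i,k}-s^t\big),\quad
\mu_{i,k+1}=\mu_{i,k}+\hat s_{i,k}-s^t,\quad
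\hat g_{i,k}=\nabla f_i(w_{i,k}+\hat s_{i,k}).
\end{equation}
It then sets $\mu_i^{t+1}=\mu_{i,K}$ and, using the last local perturbation computed,
\begin{equation}\label{eq:server}
s^{t+1}=rN\Big(\frac1n\sum_{i\in S_t}\big(\mu_i^{t+1}-\hat s_{i,K-1}\big)\Big).
\end{equation}

\paragraph{Sharpness.}
Let $\Gamma$ be a manifold of minima of $f$. At $p\in\Gamma$, let $P$ be the orthogonal projection onto the tangent space, let $\nabla_\Gamma=P\nabla$, and put
\[
H_i=\nabla^2f_i(p),\qquad H=\nabla^2f(p),\qquad V=\frac1m\sum_i(H_i-H)^2,\qquad M=H^2+4V .
\]
The \emph{global sharpness} $\Lambda$ is the top eigenvalue of $H$. We write $u$ and $v$ for unit top eigenvectors of $H$ and $M$.

\subsection{Rethinking the Global Perturbation}

This subsection is informal. If a local loop ends with $\hat s_{i,k}\approx s^t$, then \eqref{eq:smoo} forces $\nabla f_i(w_i^t)-\mu_i^{t+1}\approx c_is^t$ for some $c_i\ge1$. The server step becomes
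\[
s^{t+1}\approx rN\Big(\frac1n\sum_{i\in S_t}\nabla f_i(w_i^t)-\theta_ts^t\Big),\qquad\theta_t\ge2 .
\]
If $n<m$ and the local optima differ, the cohort gradient does not vanish on $\Gamma$. It then dominates $\theta_ts^t$, and curvature plays no part in choosing the perturbation.

If $n=m$, the gradients nearly cancel and $s^{t+1}\approx-s^t$. This alternation displaces client $i$ from $\Gamma$ by about $\beta(\frac32H-2H_i)s^t$. Each client evaluates its gradient at its own displaced point, so the average gradient is
\[
\frac\beta m\sum_iH_i\Big(\frac32H-2H_i\Big)s^t=-\frac\beta2Ms^t .
\]
Hence $-s^{t+1}$ is proportional to $(I+\frac{\beta}{2\theta_t}M)s^t$, which is a power iteration on $M$.

\section{Methodology}

\subsection{\dimer{} Algorithm}

Both distortions arise because the perturbation is built from the client gradients themselves. \dimer{} builds it from differences. A client computes $\nabla f_i(w\pm s)$. The half sum drives the model and has no term of first order in $s$. The half difference is close to $H_is$ and contains no trace of $\nabla f_i(w)$. It is evaluated at the broadcast model, and the server averages the latest values of all $m$ clients. Algorithm~\ref{alg} gives the details.

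\begin{algorithm}[h]
\caption{\dimer{} Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} with $g^\pm=\nabla f_i(w^0\pm s^0)$, set $\lambda_i^0=\frac12(g^++g^-)$ and $\mu_i^0=\frac12(g^+-g^-)$ for every $i$
\FOR{$t=0,1,2,\dots$}
\FOR{$i\in S_t$ \textbf{in parallel}, given $w^t$ and $s^t$}
\FOR{$k=0,\dots,K-1$}
\STATE compute $g_k^\pm=\nabla f_i(w_{i,k}\pm s^t)$ and take step \eqref{eq:local} with $\hat g_{i,k}=\frac12(g_k^++g_k^-)$
\ENDFOR
\STATE set $\mu_i^{t+1}=\frac12(g_0^+-g_0^-)$, and send $w_i^t$ and $\mu_i^{t+1}-\mu_i^t$
\ENDFOR
\STATE apply \eqref{eq:dyn}, and set $s^{t+1}=rN\big(s^t+\frac\beta m\sum_{i=1}^m\mu_i^{t+1}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{assumption}\label{a1}
Each $f_i$ is $C^\infty$. The set $\Gamma$ is a smooth embedded submanifold of $\mathbb R^d$ on which $\nabla f=0$, $H\succeq0$, and $\ker H$ is the tangent space.
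\end{assumption}

\begin{assumption}\label{a2}
Gradients are exact, $w^0\in\Gamma$, $s^0=re^0$ for a fixed unit vector $e^0$, and $\eta=a\beta$ for a fixed $a\in(0,1]$.
\end{assumption}

\begin{assumption}[for \smoo{} only]\label{a3}
The multipliers start at $\lambda_i^0=\mu_i^0=\nabla f_i(w^0)$. Each local loop is solved, meaning that it stops at a step with
\begin{equation}\label{eq:stop}
\Vert\hat s_{i,K-1}-s^t\Vert\le r^3,\qquad\Vert w_{i,K}-w_{i,K-1}\Vert\le\beta r^3 .
\end{equation}
Here $K$ may depend on the client and on the past.
\end{assumption}

The client gradients on $\Gamma$ may be large and the client Hessians may be indefinite. When all clients are minimized on $\Gamma$, the initialization in Assumption~\ref{a3} is the zero initialization of \citet{smoo}. Their analysis also assumes solved local problems and small $\beta$ and $r$. Lemma~\ref{lem:loop} proves that \eqref{eq:stop} holds for all but $\cO(r^{-4})$ values of $K$, so the correction does achieve agreement on the perturbation.

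For a field $\Sigma$ of symmetric matrices, write $\nabla^3f[\Sigma]=\sum_{j,k}\Sigma_{jk}\nabla\partial_j\partial_kf$ and consider
\begin{equation}\label{eq:flow}
\dot X=-\tfrac12P(X)\nabla^3f(X)[\Sigma(X)],\qquad X(0)=w^0 .
\end{equation}
When $\Lambda$ is simple, the choice $\Sigma=uu^\top$ gives $\dot X=-\frac12\nabla_\Gamma\Lambda$. In each statement below, $X$ is a solution on a finite interval $[0,\cT]$. Constants may depend on the losses, $w^0$, $e^0$, $a$ and $\cT$, but not on $\beta$, $r$ or $t$. All proofs are in Appendix~\ref{app}.

\subsubsection{Limiting Flows of \smoo}

\begin{theorem}[Full participation]\label{thm:full}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $n=m$. Let $X$ solve \eqref{eq:flow} with $\Sigma=vv^\top$. Suppose that the top eigenvalue of $M$ is simple along $X$ and that $\langle e^0,v(w^0)\rangle\ne0$. Choose the sign of $v$ continuously along $X$ so that this inner product is positive. There are $\beta_0,c,C>0$ such that, for $\beta\le\beta_0$, $0<r\le\beta^2$ and $t\le\cT/(\beta r^2)$, \smoo{} satisfies
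\[
\Vert w^t-X(\beta r^2t)\Vert\le C\beta,\qquad
\big\Vert(-1)^ts^t/r-v(X(\beta r^2t))\big\Vert\le C\big(\beta+\exp(-c\beta t)\big).
\]
\end{theorem}

The client gradients do not appear in this limit. If $V=0$, then $v=\pm u$ and \smoo{} descends the global sharpness. The next result measures what is lost when $V\neq0$.

\begin{proposition}\label{prop:angle}
If the second eigenvalue $\Lambda_2$ of $H$ is less than $\Lambda$, then $\sin\angle(u,v)\le4\Vert V\Vert/(\Lambda^2-\Lambda_2^2)$. If all $H_i\succeq0$, then $v^\top Hv\ge\Lambda/(4\sqrt m)$, and $v^\top Hv$ can be arbitrarily close to $\Lambda/\sqrt{4m-3}$.
\end{proposition}

For a cohort $S$, let $\psi_S(p)=N(\sum_{i\in S}\nabla f_i(p))$. Let $\bar\psi(p)$ and $\Sigma_n(p)$ be the mean and covariance of $\psi_S(p)$ over a uniformly random cohort of size $n$.

\begin{theorem}[Partial participation]\label{thm:part}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let the $S_t$ be independent uniform cohorts of size $n<m$. Let $X$ solve \eqref{eq:flow} with $\Sigma=\Sigma_n$, and suppose that $\sum_{i\in S}\nabla f_i\ne0$ along $X$ for every cohort $S$. For each $A\ge2$ there are $\beta_0,C>0$ such that, for $\beta\le\beta_0$ and $\beta^A\le r\le\beta^2$, \smoo{} satisfies
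\[
\E\min\Big\{1,\ \max_{t\le\cT/(\beta r^2)}\Vert w^t-X(\beta r^2t)\Vert\Big\}\le C\sqrt\beta .
\]
\end{theorem}

\subsubsection{Global Flatness}

We say that a schedule of cohorts has \emph{gap} $\tau$ if every client is active in every window of $\tau$ consecutive rounds. For comparison, we first record what happens when the perturbation is not corrected at all.

\begin{proposition}[Local SAM]\label{prop:local}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\lambda_i^0$ be the local SAM gradient at $w^0$. Let $\dot X=-\nabla_\Gamma\frac1m\sum_i\Vert\nabla f_i(X)\Vert$ with $X(0)=w^0$, and suppose that no $\nabla f_i$ vanishes along $X$. If the schedule has gap $\tau$ and $\beta\tau+r$ is small enough, then for every $K\ge1$ and $t\le\cT/(\beta r)$,
\[
\Vert w^t-X(\beta rt)\Vert\le C(\beta\tau+r).
\]
\end{proposition}

To leading order, local SAM therefore reduces the disagreement between client gradients. The flow of \dimer{} depends on the global loss alone.

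\begin{theorem}[\dimer]\label{thm:dimer}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let $\dot X=-\frac12\nabla_\Gamma\Lambda(X)$ with $X(0)=w^0$. Suppose that $\Lambda$ is simple along $X$ and that $\langle e^0,u(w^0)\rangle\ne0$. There are $c,C>0$ such that, for every $K\ge1$, every $n$, every schedule with gap $\tau$, and all $\beta,r>0$ with $\beta\tau+r^2\le c$,
\[
\max_{t\le\cT/(\beta r^2)}\Vert w^t-X(\beta r^2t)\Vert\le C(\beta\tau+r^2).
\]
\end{theorem}

\begin{remark}
Uniform sampling over $T$ rounds has gap $\lceil\frac mn\ln\frac{mT}\delta\rceil$ with probability at least $1-\delta$, by a union bound. Theorem~\ref{thm:dimer} therefore covers it. A uniformly random $e^0$ meets the non-orthogonality conditions almost surely.
\end{remark}

\section{A Solvable Example}

Let $w=(z,y_1,y_2)$ and
\[
f(w)=\tfrac12h_1(z)y_1^2+\tfrac12h_2(z)y_2^2,\qquad h_1(z)=100+2\cos z,\qquad h_2(z)=47-\cos z .
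\]
The global minima form the line $\Gamma=\{y_1=y_2=0\}$. On it, $\Lambda=100+2\cos z$ and $\operatorname{tr}H=147+\cos z$. These are the two flatness measures reported by \citet{smoo}. By either one, $z=\pi$ is a flattest minimum and $z=0$ is a sharpest minimum.

Start from any $z\in(0,\pi)$, with both $y$-components of $e^0$ nonzero. If $\Sigma$ is the projection onto the $y_1$-axis, then \eqref{eq:flow} reads $\dot z=\sin z$, and $z\to\pi$. If it is the projection onto the $y_2$-axis, then $\dot z=-\frac12\sin z=\frac14\Lambda'(z)$, and $z\to0$. We split $f$ between two clients in two ways.

\textbf{Impact of heterogeneity:} Let $f_{1,2}=f\pm\frac12h_2(z)y_2^2$ and $n=2$. Both losses are nonnegative and vanish on $\Gamma$. Since $2h_2\le96<h_1$, both clients have sharpness $\Lambda$ and the same sharpest direction $y_1$. However, $M=\operatorname{diag}(0,h_1^2,5h_2^2)$, and $5h_2^2\ge10580>10404\ge h_1^2$. By Theorem~\ref{thm:full}, \smoo{} follows the flow to $z=0$. This minimum is the sharpest for the global loss and for each client.

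\textbf{Impact of partial participation:} Let $f_{1,2}=f\pm y_2$, so that the Hessians agree. With $n=2$, Theorem~\ref{thm:full} gives the flow to the flattest minimum. With $n=1$, the matrix $\Sigma_1$ is the projection onto the $y_2$-axis, and Theorem~\ref{thm:part} gives the flow to the sharpest minimum.

By Theorem~\ref{thm:dimer}, \dimer{} follows the flow to the flattest minimum in all of these cases.

\section{Conclusion}

Agreement on a perturbation does not by itself give global flatness. We identified the direction on which \smoo{} agrees and the flow that results, and showed that this flow can maximize sharpness. Building the perturbation from symmetric differences removes the dependence on the data split at no extra cost per round. Our results are asymptotic, use exact gradients, start on the manifold of minima, and make no claim about test error. For \smoo{} they leave open a small fixed $K$, and partial participation when a cohort gradient vanishes on $\Gamma$.

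\appendix
\section{Proofs}\label{app}

Fix a compact neighborhood $\cK\subset\Gamma$ of the path $X$ on which the eigenvalue or non-vanishing hypothesis of the statement holds. Near $\cK$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth, and $D\pi=P$ on $\Gamma$. Put $Q=I-P$.

The proofs show that all gradients are evaluated near $\cK$. We may therefore multiply the losses by a cutoff and assume that their derivatives of each order are bounded. Let $L\ge1$ bound the Hessians, and let $h>0$ bound the nonzero eigenvalues of $H$ on $\cK$ from below. Throughout, $\beta$ is sufficiently small. For \smoo{} we use $r\le\beta^2$ without comment.

\subsection{Preliminary Lemmas}

\begin{lemma}[Tracking]\label{lem:track}
Let $\dot X=F(X)$, where $F$ is smooth on $\Gamma$ near $\cK$ and is extended by $F\circ\pi$. Suppose that $q_t$ stays near $\cK$ and that $q_{t+1}=q_t+\epsilon F(q_t)+\mathrm{err}_t$ for $t<t_1\le\cT/\epsilon$. Then
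\[
\max_{t\le t_1}\Vert q_t-X(\epsilon t)\Vert=\cO\Big(\epsilon+\Vert q_0-X(0)\Vert+\max_{t\le t_1}\Big\Vert\sum_{j<t}\mathrm{err}_j\Big\Vert\Big).
\]
\end{lemma}
\begin{proof}
The points $X(\epsilon t)$ satisfy the same recursion with errors $\cO(\epsilon^2)$. Sum both recursions, subtract, and apply the discrete Gronwall inequality.
\end{proof}

We apply this lemma up to the first exit of the projected iterate from $\cK$. When its right side is small, no exit occurs.

\begin{lemma}[The local loop]\label{lem:loop}
Consider an active client in round $t$ of \smoo. Put $\bar s=s^t/r$, let $w^*$ be the solution of
\[
\nabla f_i(w^*+s^t)-\lambda_i^t+(w^*-w^t)/\beta=0,
\]
and put $\chi_k=(\nabla f_i(w^*)-\mu_{i,k})/r$ and $\alpha=\langle\chi_0,\bar s\rangle$. Suppose that $w^t-w^*=\cO(\beta r)$ and $\Vert\chi_0\Vert\le9$. Then all local iterates are $w^*+\cO(\beta r)$, and the following hold.
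\begin{enumerate}
\item[(a)] Condition \eqref{eq:stop} holds for all but $\cO(r^{-4})$ values of $K$. When it holds, $w_i^t=w^*+\cO(\beta r^3)$, and for some $c_i^t\in[1,10]$,
\[
\lambda_i^{t+1}=\nabla f_i(w_i^t+s^t)+\cO(r^3),\qquad\mu_i^{t+1}=\nabla f_i(w_i^t)-c_i^ts^t+\cO(r^3).
\]
\item[(b)] Let $\Phi_k=\max\{64,\Vert\chi_k\Vert^2\}$. Then $\Phi_K\le\Phi_0+\cO(\beta^2)$. If $\alpha\le\frac12$, then $\Phi_K\le\max\{64,\Phi_0-2\}+\cO(\beta^2)$.
\item[(c)] If $\chi_0=\alpha\bar s+\cO(\beta)$ and $|\alpha+2j-2|\le\frac14$ for $j=1$ or $j=2$, then $c_i^t=\alpha+2j+\cO(\beta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
d_k=\frac{\Vert w_{i,k}-w^*\Vert}r,\quad b_k=\frac{\nabla f_i(w_{i,k})-\nabla f_i(w^*)}r,\quad z_k=\chi_k-\bar s+b_k,\quad\phi_k=N(z_k)-\bar s .
\]
Then $\hat s_{i,k}-s^t=r\phi_k$, $\chi_{k+1}=\chi_k-\phi_k$ and $\Vert b_k\Vert\le Ld_k$. For $\beta L\le\frac12$, equation \eqref{eq:local} gives
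\[
d_{k+1}\le(1-\tfrac a2)d_k+\tfrac a2\cdot2\beta L\Vert\phi_k\Vert .
\]
Hence $d_k=\cO(\beta)$. Squaring by convexity and summing gives, for every $K$,
\begin{equation}\label{eq:gain}
\sum_{k<K}d_k^2=\cO(\beta^2)\Big(1+\sum_{k<K}\Vert\phi_k\Vert^2\Big).
\end{equation}

Since $N(z_k)$ and $\bar s$ are unit vectors, $\langle\bar s,\phi_k\rangle=-\frac12\Vert\phi_k\Vert^2$ and $\langle z_k,\phi_k\rangle=\frac12\Vert z_k\Vert\Vert\phi_k\Vert^2$. So $\langle\chi_k,\bar s\rangle$ increases by $\frac12\Vert\phi_k\Vert^2$ in step $k$, and for every real $\gamma$,
\begin{equation}\label{eq:energy}
\Vert\chi_{k+1}-\gamma\bar s\Vert^2=\Vert\chi_k-\gamma\bar s\Vert^2-(\Vert z_k\Vert+\gamma-2)\Vert\phi_k\Vert^2+2\langle b_k,\phi_k\rangle .
\end{equation}
With $\gamma=3$, this gives $\frac12\sum_{k<K}\Vert\phi_k\Vert^2\le144+2\sum_{k<K}\Vert b_k\Vert^2$. Together with \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:sums}
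\sum_{k\ge0}\Vert\phi_k\Vert^2=\cO(1),\qquad\sum_{k\ge0}\big(d_k^2+\Vert b_k\Vert^2\big)=\cO(\beta^2).
\end{equation}

(b) If $\Vert\chi_k\Vert\le6$, then $\Vert\chi_{k+1}\Vert\le8$. Otherwise $\Vert z_k\Vert\ge4$, and \eqref{eq:energy} with $\gamma=0$ gives
\[
\Vert\chi_{k+1}\Vert^2\le\Vert\chi_k\Vert^2-\Vert\phi_k\Vert^2+\Vert b_k\Vert^2 .
\]
Thus $\Phi_{k+1}\le\Phi_k+\Vert b_k\Vert^2$. If $\alpha\le\frac12$, then $\langle z_0,\bar s\rangle<0$, so $\Vert\phi_0\Vert^2\ge2$. Both claims now follow from \eqref{eq:sums}.

(a) The count of exceptional values of $K$ follows from \eqref{eq:sums}. Under \eqref{eq:stop}, the bracket in \eqref{eq:local} is $\cO(r^3)$ at the last step. This gives the formula for $\lambda_i^{t+1}$. The equation for $w^*$ is strongly monotone with modulus $1/(2\beta)$, so the last two iterates are $w^*+\cO(\beta r^3)$. Finally, $z_{K-1}=\Vert z_{K-1}\Vert(\bar s+\phi_{K-1})$ gives
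\[
\chi_K=(1+\Vert z_{K-1}\Vert)\bar s+\cO(r^2).
\]
Take $c_i^t=1+\Vert z_{K-1}\Vert$, which is at most $10$ by (b).

(c) In each of the first $j$ steps, $z_k$ is within $\cO(\beta)$ of a multiple of $\bar s$ with coefficient at most $-\frac34$. So $N(z_k)=-\bar s+\cO(\beta)$, and its component along $\bar s$ is $-1+\cO(\beta^2)$. It follows that $K>j$, and that $\chi_j=\gamma\bar s+\cO(\beta)$ with
\[
\gamma=\langle\chi_j,\bar s\rangle=\alpha+2j+\cO(\beta^2)\ge1.7 .
\]
By monotonicity of $\langle\chi_k,\bar s\rangle$, we have $\Vert z_k\Vert\ge0.6$ for $k\ge j$. Summing \eqref{eq:energy} with this $\gamma$ gives
\[
0.3\sum_{k\ge j}\Vert\phi_k\Vert^2\le\cO(\beta^2)+2\sum_{k\ge j}\Vert b_k\Vert\Vert\phi_k\Vert .
\]
By \eqref{eq:sums}, the sum on the left is $\cO(\beta^2)$. Hence $\langle\chi_K,\bar s\rangle=\gamma+\cO(\beta^2)$.
\end{proof}

For \smoo{} define
\[
x_t=w^t+\beta\lambda^t,\qquad p_t=\pi(x_t),\qquad\nu_t=x_t-p_t,\qquad\Delta_i^t=\lambda_i^{t+1}-\lambda_i^t .
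\]
Matrices and derivatives without an argument are evaluated at $p_t$. By \eqref{eq:dyn},
\begin{equation}\label{eq:x}
w_i^t=x_t-\beta\lambda^t-\beta\Delta_i^t\quad(i\in S_t),\qquad x_{t+1}=\frac1n\sum_{i\in S_t}w_i^t .
\end{equation}
Whenever Lemma~\ref{lem:loop} applies, \eqref{eq:server} becomes
\begin{equation}\label{eq:s}
s^{t+1}=rN\big(\bar g_t-\theta_ts^t+\cO(r^3)\big),\quad
\bar g_t=\frac1n\sum_{i\in S_t}\nabla f_i(w_i^t),\quad\theta_t=1+\frac1n\sum_{i\in S_t}c_i^t\in[2,11].
\end{equation}
Call round $t$ a \emph{reversal} for client $i$ if $i\in S_{t-1}\cap S_t$ and $\langle s^{t-1},s^t\rangle\le r^2/50$.

\begin{lemma}[One round]\label{lem:round}
Fix $R$. Suppose that $p_j\in\cK$ and $\Vert\nu_j\Vert\le Rr$ for $j\le t$. Suppose also that every window of $\tau$ rounds before $t$ contains a reversal for every client, and that $\beta\tau$ is small enough. Then Lemma~\ref{lem:loop} applies in round $t$, all local iterates are $x_t+\cO(\beta r)$, and
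\begin{align}
\nu_{t+1}&=\nu_t-\beta H(\nu_t+s^t)-\beta Q\zeta_t+\cO(\beta^2r),\label{eq:nu}\\
q_{t+1}&=q_t-\beta U_t-\beta Z_t+\cO(\beta^2r^2).\label{eq:q}
\end{align}
Here $q_t=p_t+\cO(\beta^2r)$ and
\[
U_t=D^2\pi[\nu_t,H(\nu_t+s^t)]+\tfrac12P\nabla^3f[\nu_t+s^t,\nu_t+s^t].
\]
The noise terms satisfy $\Vert\zeta_t\Vert\le7Lr$ and $Z_t=\cO(r)$. They have conditional mean zero under uniform sampling, and they vanish when $n=m$.
\end{lemma}

\begin{proof}
We first prove by induction that, for every client,
\begin{equation}\label{eq:apriori}
\Vert\lambda_i^t-\nabla f_i(x_t)\Vert\le2Lr,\qquad
\Phi_i^t:=\max\big\{64,\Vert\nabla f_i(x_t)-\mu_i^t\Vert^2/r^2\big\}\le65 .
\end{equation}
Both bounds hold at $t=0$. They imply $\lambda^t=\cO(r)$, and hence that $w^t$ and $w^*$ are $x_t+\cO(\beta r)$. So Lemma~\ref{lem:loop} applies and $x_{t+1}-x_t=\cO(\beta r)$.

Each $\lambda_i$ was set at most $\tau$ rounds ago. By part (a), $\Vert\lambda_i^{t+1}-\nabla f_i(x_{t+1})\Vert\le Lr+\cO(\beta\tau r)\le2Lr$. By part (b), $\Phi_i^t$ grows by $\cO(\beta)$ per round. At a reversal, $\chi_0=c_i^{t-1}s^{t-1}/r+\cO(\beta)$, so $\alpha\le\frac12$ and $\Phi_i^{t+1}\le64+\cO(\beta)$. Thus $\Phi_i^{t+1}\le64+\cO(\beta\tau)\le65$ in all cases, which proves \eqref{eq:apriori}.

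For an active client, part (a) and \eqref{eq:x} give
\[
\Delta_i^t=o_i-\beta H_i\Delta_i^t+\cO(\beta r^2),\qquad o_i:=\nabla f_i(x_t+s^t)-\lambda_i^t-\beta H_i\lambda^t .
\]
The vectors $o_i$ are defined for all clients before $S_t$ is drawn, and $\Vert o_i\Vert\le3Lr+\cO(\beta r)$. Put $\zeta_t=\frac1n\sum_{i\in S_t}o_i-\frac1m\sum_io_i$. Since $\Delta_i^t=0$ for inactive clients,
\[
x_{t+1}-x_t=-\beta\nabla f(x_t+s^t)-\beta\zeta_t+\beta^2H\lambda^t+\frac{\beta^2}n\sum_{i=1}^mH_i\Delta_i^t+\cO(\beta^2r^2).
\]
Now $p_{t+1}-p_t=D\pi(x_t)(x_{t+1}-x_t)+\cO(\beta^2r^2)$ and $D\pi(x_t)=P+\cO(r)$. This gives \eqref{eq:nu}. Because $PH=0$, Taylor expansion gives $D\pi(x_t)\nabla f(x_t+s^t)=U_t+\cO(r^3)$, and so
\[
p_{t+1}-p_t=-\beta U_t-\beta D\pi(x_t)\zeta_t+\frac{\beta^2}n\sum_iPH_i\Delta_i^t+\cO(\beta^2r^2).
\]

The sum over $i$ is of first order in $r$, and we remove it by a change of variable. Let $\ell_i^t=\lambda_i^t-\nabla f_i(p_t)=\cO(r)$. Then
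\[
\Delta_i^t=\ell_i^{t+1}-\ell_i^t+H_i(p_{t+1}-p_t)+\cO(\beta^2r^2).
\]
Substitute this and solve for $p_{t+1}-p_t$, using $J=(I-\frac{\beta^2}n\sum_iPH_i^2)^{-1}=I+\cO(\beta^2)$. Define
\[
q_t=p_t-\frac{\beta^2}n\sum_iJPH_i\ell_i^t,\qquad Z_t=JD\pi(x_t)\zeta_t .
\]
The matrices $JPH_i$ change by $\cO(\beta r)$ per round, which contributes $\cO(\beta^3r^2)$. This proves \eqref{eq:q}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

We argue by induction under the hypothesis that $p_t\in\cK$ and $\Vert\nu_t\Vert\le(L+3)\beta r$. Then $\bar g_t=\cO(\beta r)$, and \eqref{eq:s} gives $s^{t+1}=-s^t+\cO(\beta r)$. Every round after the first is thus a reversal for every client, and Lemma~\ref{lem:round} applies with $\tau=2$. Matrices evaluated at $p_t$ change by $\cO(\beta r)=\cO(\beta^3)$ per round.

\paragraph{Step 1: the reduced system.}
Put $\sigma_t=(-1)^t$, $e_t=\sigma_ts^t/r$ and $\Pi_t=I-e_te_t^\top$. Define the normal vector $\xi_t$ by
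\[
\nu_t=\beta r(\xi_t+\sigma_tBe_t),\qquad B=\tfrac12H-\tfrac\beta4QM .
\]
For $t\ge1$, Lemma~\ref{lem:loop}(a) gives
\[
\lambda_i^{t+1}=\nabla f_i(p_t)+H_is^t+\cO(\beta r),\qquad\lambda_i^t=\nabla f_i(p_t)-H_is^t+\cO(\beta r).
\]
By \eqref{eq:x}, $w_i^t=x_t+\beta(H-2H_i)s^t+\cO(\beta^2r)$. Since $\frac1m\sum_iH_i^2=H^2+V$, it follows that
\[
\bar g_t=H\nu_t-\beta(H^2+2V)s^t+\cO(\beta^2r)=\beta r\big(H\xi_t-\tfrac12\sigma_tMe_t\big)+\cO(\beta^2r).
\]
Inserting this in \eqref{eq:s} gives
\begin{equation}\label{eq:e}
e_{t+1}=e_t+\frac\beta{\theta_t}D_t+\cO(\beta^2),\qquad D_t=\Pi_t\big(\tfrac12Me_t-\sigma_tH\xi_t\big).
\end{equation}

With $n=m$, \eqref{eq:x} gives $x_{t+1}=x_t-\beta\lambda^{t+1}$, where $\lambda^{t+1}=Hs^t+\bar g_t+\cO(r^2)$. Hence
\[
p_{t+1}-p_t=\cO(\beta^2r),\qquad\nu_{t+1}=\nu_t-\beta Hs^t-\beta Q\bar g_t+\cO(\beta^3r).
\]
In terms of $\xi_t$, the second equation is
\[
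\xi_{t+1}=\xi_t+\sigma_t(2B-H)e_t+\sigma_tB(e_{t+1}-e_t)-\beta H\xi_t+\tfrac\beta2\sigma_tQMe_t+\cO(\beta^2).
\]
The two terms containing $QMe_t$ cancel by the choice of $B$. Therefore
\begin{equation}\label{eq:xi}
\xi_{t+1}=\xi_t-\beta H\xi_t+\frac{\beta\sigma_t}{2\theta_t}HD_t+\cO(\beta^2).
\end{equation}
Round $0$ gives $e_1=e^0+\cO(\beta)$ and $\nu_1=-\beta Hs^0+\cO(\beta^2r)$. So $\xi_1=-\frac12He^0+\cO(\beta)$.

Let $\kappa_1>\kappa_2$ be the top two eigenvalues of $M$, and let $g>0$ be their smallest gap on $\cK$. Define
\[
E_t=\tfrac14e_t^\top(\kappa_1I-M)e_t+\Vert\xi_t\Vert^2,\qquad E_*=\min\{1,g/8\}.
\]

\paragraph{Step 2: initial alignment.}
Fix a constant $T_0$, to be chosen below, and consider $t\le T_0/\beta+2$. We claim that $\theta_t=3+\cO(\beta)$ in this range.

Here $p_t=w^0+\cO(\beta r)$. So for each client, $\gamma_t:=(\nabla f_i(w_i^t)-\nabla f_i(w^0))/r=\cO(\beta)$. In round $0$ we have $\chi_0=\cO(\beta)$, and Lemma~\ref{lem:loop}(c) with $j=1$ gives $c_i^0=2+\cO(\beta)$. In round $t+1$,
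\[
\chi_0=\gamma_{t+1}-\gamma_t+c_i^t\sigma_te_t+\cO(r^2),
\]
and $\langle e_t,e_{t+1}\rangle=1+\cO(\beta^2)$. As long as $|c_i^t-2|\le\frac15$, part (c) with $j=2$ gives
\[
c_i^{t+1}-2=-(c_i^t-2)+\sigma_{t+1}\langle\gamma_{t+1}-\gamma_t,e_{t+1}\rangle+\cO(\beta^2).
\]
Thus $\sigma_t(c_i^t-2)-\langle\gamma_t,e_t\rangle$ changes by $\cO(\beta^2)$ per round. By induction, $c_i^t=2+\cO(\beta)$ throughout the range, which proves the claim.

Now add two consecutive instances of \eqref{eq:e} and of \eqref{eq:xi}. The terms that are odd in $\sigma_t$ cancel up to $\cO(\beta^2)$. What remains is an Euler scheme, with step $2\beta$ and local error $\cO(\beta^2)$, for
\[
\dot e=\tfrac16(I-ee^\top)Me,\qquad\dot\xi=-H\xi-\tfrac16H(I-ee^\top)H\xi .
\]
The matrices are frozen at $w^0$, and the initial point is $(e^0,-\frac12He^0)$. At time $T_0$ the solution has $e=N(\exp(T_0M/6)e^0)$, which tends to $v$ as $T_0\to\infty$. Also $\Vert\xi\Vert$ decreases exponentially from at most $L/2$.

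Choose $T_0$ so that this solution has $\langle e,v\rangle\ge0.9$ and energy at most $E_*/2$. The scheme is within $\cO(\beta)$ of the solution. So there is $t_0=\cO(1/\beta)$ with $E_{t_0}\le E_*$ and $\langle e_{t_0},v\rangle>0$, and $\Vert\xi_t\Vert\le L/2+\cO(\beta)$ until then.

\paragraph{Step 3: alignment persists for every gain sequence.}
For $t\ge t_0$ we use only $\theta_t\in[2,11]$. The vector $D_t$ and the gradient of the energy in $(e,\xi)$ are both $\cO(\sqrt{E_t})$. Since $D_t\perp e_t$, equations \eqref{eq:e} and \eqref{eq:xi} give, for $E_t\le E_*$,
\begin{align*}
E_{t+1}-E_t&=-\frac\beta{\theta_t}\big\langle\tfrac12Me_t-\sigma_tH\xi_t,D_t\big\rangle-2\beta\xi_t^\top H\xi_t+\cO(\beta^2\sqrt{E_t}+\beta^3)\\
&\le-\frac\beta{11}\Vert D_t\Vert^2-2\beta h\Vert\xi_t\Vert^2+\cO(\beta^2\sqrt{E_t}+\beta^3).
\end{align*}
Let $\bar\kappa=e_t^\top Me_t$. Because $(M-\kappa_1I)(M-\kappa_2I)\succeq0$ and $\kappa_1-\bar\kappa\le g/2$,
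\[
\Vert\Pi_tMe_t\Vert^2=e_t^\top M^2e_t-\bar\kappa^2\ge(\kappa_1-\bar\kappa)(\bar\kappa-\kappa_2)\ge\tfrac g2(\kappa_1-\bar\kappa).
\]
Moreover, $\Vert\Pi_tMe_t\Vert\le2\Vert D_t\Vert+2L\Vert\xi_t\Vert$. So the two negative terms are at most $-c'\beta E_t$ for some $c'>0$. Young's inequality gives
\[
E_{t+1}\le(1-c'\beta/2)E_t+\cO(\beta^3).
\]
Hence $E_t\le E_*$ persists. In particular $\Vert\xi_t\Vert\le1$. Together with Step~2, this closes the induction on $\nu_t$. Also $\langle e_t,v\rangle^2\ge\frac12$, and $e_t$ moves by $\cO(\beta)$ per round, so the sign of $\langle e_t,v\rangle$ cannot change. For all $t$ we obtain
\begin{equation}\label{eq:align}
\Vert e_t-v(p_t)\Vert=\cO\big(\beta+\exp(-c\beta t)\big).
\end{equation}

\paragraph{Step 4: the drift.}
Since $\nu_t=\cO(\beta r)$, we have $U_t=\frac{r^2}2P\nabla^3f[e_te_t^\top]+\cO(\beta r^2)$. By \eqref{eq:q} and \eqref{eq:align}, the sequence $q_t$ is an Euler scheme for \eqref{eq:flow} with step $\beta r^2$. Its total error is
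\[
\sum_{t\le\cT/(\beta r^2)}\beta r^2\,\cO\big(\beta+\exp(-c\beta t)\big)=\cO(\beta).
\]
Lemma~\ref{lem:track} and $w^t-q_t=\cO(\beta r)$ complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:angle}}

Since $M\succeq H^2$, we have $\kappa_1\ge\Lambda^2$. Projecting $(\kappa_1I-H^2)v=4Vv$ onto $u^\perp$ gives the angle bound.

Let $W=\frac1m\sum_iH_i^2=H^2+V$, so that $W\preceq M\preceq4W$. Then $H_i^2\preceq mW\preceq m\kappa_1I$. If $H_i\succeq0$, this implies $H_i^2\preceq\sqrt{m\kappa_1}\,H_i$. Therefore
\[
\kappa_1\le4v^\top Wv\le4\sqrt{m\kappa_1}\,v^\top Hv,
\]
which gives the lower bound.

Finally, take $H_1=\operatorname{diag}(1,mb)$ and $H_i=\operatorname{diag}(1,0)$ for $i>1$. Then $H=\operatorname{diag}(1,b)$ and $M=\operatorname{diag}(1,(4m-3)b^2)$. Let $b$ decrease to $1/\sqrt{4m-3}$. \qed

\subsection{Proof of Theorem~\ref{thm:part}}

The horizon is polynomial in $1/\beta$. So there is $\tau=\cO(\log(1/\beta))$ such that, with probability at least $1-\beta$, every window of $\tau$ rounds contains every ordered triple of cohorts in consecutive rounds. Let $t_*$ be the first time at which a completed window fails this property, $p_t$ leaves $\cK$, or the horizon is reached. It is a stopping time.

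\paragraph{Step 1: a priori bounds.}
We check by induction that Lemma~\ref{lem:round} applies for $t<t_*$ with $R=9L/h$. By \eqref{eq:nu},
\[
\Vert\nu_{t+1}\Vert\le(1-\beta h)\Vert\nu_t\Vert+9L\beta r,
\]
which preserves $\Vert\nu_t\Vert\le Rr$. The cohort gradients are bounded away from zero on $\cK$, so \eqref{eq:s} gives
\[
s^{t+1}=r\psi_{S_t}(p_t)+\cO(r^2).
\]
Fix a window, a client $i$ and a cohort $S''\ni i$. On $\Gamma$ the gradients of all cohorts sum to zero. Hence some cohort $S'$ has $\langle\psi_{S'},\psi_{S''}\rangle\le0$ at the start of the window. During the window $p_t$ moves by $\cO(\beta\tau r)$. The last round of the triple $(S',S'',S'')$ is therefore a reversal for $i$. This closes the induction.

\paragraph{Step 2: the normal displacement.}
Let $\delta_t=\psi_{S_t}(p_t)-\bar\psi(p_t)$. It has conditional mean zero and conditional covariance $\Sigma_n(p_t)$. For $t\ge1$ we have $s^t/r=\bar\psi+\delta_{t-1}+\cO(r)$. Define the bounded normal vector
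\[
\xi_t=\nu_t/r+Q\bar\psi-\beta H\delta_{t-1}.
\]
By \eqref{eq:nu},
\[
\xi_{t+1}=(I-\beta H)\xi_t-\beta(H\delta_t+Q\zeta_t/r)+\cO(\beta^2).
\]
The middle term has conditional mean zero and size $\cO(\beta)$. So for $t<t_*$, the conditional mean of $\Vert\xi_{t+1}\Vert^2$ is at most $(1-\beta h)\Vert\xi_t\Vert^2+\cO(\beta^2)$. It follows that
\begin{equation}\label{eq:ximean}
\E\big[\Vert\xi_t\Vert\mathbf 1_{t<t_*}\big]=\cO\big(\sqrt\beta+\exp(-\beta ht/2)\big).
\end{equation}

\paragraph{Step 3: the drift.}
Up to errors $\cO(\Vert\xi_t\Vert+\beta)$, we have $\nu_t/r=-Q\bar\psi$ and $(\nu_t+s^t)/r=P\bar\psi+\delta_{t-1}$. Differentiating $HP=0$ along $\Gamma$ and multiplying by $P$ shows that $P\nabla^3f[P\bar\psi,P\bar\psi]=0$. Hence
\[
\frac{U_t}{r^2}=-D^2\pi[Q\bar\psi,H\delta_{t-1}]+P\nabla^3f[P\bar\psi,\delta_{t-1}]+\tfrac12P\nabla^3f[\delta_{t-1},\delta_{t-1}]+\cO(\Vert\xi_t\Vert+\beta).
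\]
We may evaluate the coefficients at $p_{t-1}$, at a cost $\cO(\beta r)$. The three explicit terms then equal $\frac12P\nabla^3f[\Sigma_n]$ plus a bounded martingale difference indexed by $t-1$.

By \eqref{eq:q}, the sequence $q_t$ is thus an Euler scheme for \eqref{eq:flow} with step $\beta r^2$. Apart from boundary terms of size $\cO(\beta r^2)$, its errors are of two kinds. The first kind consists of martingale differences of size $\cO(\beta r)$. There are $\cO(1/(\beta r^2))$ of them, so Doob's inequality bounds the expected maximum of their stopped partial sums by $\cO(\sqrt\beta)$. The second kind has size $\beta r^2\,\cO(\Vert\xi_t\Vert+\beta)$, and its expected total is $\cO(\sqrt\beta)$ by \eqref{eq:ximean}.

Lemma~\ref{lem:track} gives $\E\max_{t\le t_*}\Vert q_t-X(\beta r^2t)\Vert=\cO(\sqrt\beta)$. By Markov's inequality, an exit from $\cK$ has probability $\cO(\sqrt\beta)$. A failed window has probability at most $\beta$, and $w^t-q_t=\cO(r)$. The theorem follows. \qed

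\subsection{Proofs of Proposition~\ref{prop:local} and Theorem~\ref{thm:dimer}}

In this subsection we redefine $x_t=w^t+\beta\frac mn\lambda^t$, and keep $p_t=\pi(x_t)$ and $\nu_t=x_t-p_t$. For any schedule, \eqref{eq:dyn} gives
\[
x_{t+1}=x_t-\beta\lambda^{t+1}.
\]
A schedule with gap $\tau$ has $m/n\le\tau$.

\begin{lemma}\label{lem:slow}
Suppose that \eqref{eq:local} uses $\hat g_{i,k}=G_i^t(w_{i,k})$, where $G_i^t=\nabla f_i+\rho R_i^t$, and that $\lambda_i^0=G_i^0(w^0)$. Suppose that near $\cK$ the fields $R_i^t$ are bounded by $C_R$, are uniformly Lipschitz, and change by $\cO(\beta)$ per round. Let the schedule have gap $\tau$, and let $\omega=\beta\tau+\rho$ be small enough. Then, as long as $p_t\in\cK$, all local iterates are $p_t+\cO(\rho)$ and
\[
p_{t+1}=p_t-\frac{\beta\rho}m\sum_iPR_i^t(p_t)+\cO(\beta\rho\omega).
\]
The constants do not depend on $K$, $n$ or $\tau$.
\end{lemma}

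\begin{proof}
Let $\ell_i^t=\lambda_i^t-G_i^t(x_t)$. Assume inductively that $\Vert\ell_i^t\Vert\le\rho$ and $\Vert\nu_t\Vert\le\rho(C_R+1)/h$. At $t=0$ both quantities are $\cO(\beta\tau\rho)$.

The hypothesis gives $\lambda^t=\cO(\rho)$, so $w^t-x_t=\cO(\beta\tau\rho)$. By \eqref{eq:local} and induction on $k$,
\[
\Vert w_{i,k}-w^t\Vert\le2\beta\Vert G_i^t(w^t)-\lambda_i^t\Vert=\cO(\beta\rho).
\]
Unrolling \eqref{eq:local} gives, for an active client,
\[
\lambda_i^{t+1}=\lambda_i^t+\sum_{k<K}a(1-a)^{K-1-k}\big(G_i^t(w_{i,k})-\lambda_i^t\big).
\]
The weights sum to a number in $[a,1]$. In particular $\lambda^{t+1}=\cO(\rho)$, and $G_i^t(x_t)$ changes by $\cO(\beta\rho)$ per round. Therefore
\[
\Vert\ell_i^{t+1}\Vert\le
\begin{cases}(1-a)\Vert\ell_i^t\Vert+\cO(\beta\tau\rho),&i\in S_t,\\
\Vert\ell_i^t\Vert+\cO(\beta\rho),&i\notin S_t.\end{cases}
\]
The first case occurs in every window of $\tau$ rounds. So $\Vert\ell_i^{t+1}\Vert=\cO(\beta\tau\rho)\le\rho$, and
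\[
x_{t+1}=x_t-\beta H\nu_t-\frac{\beta\rho}m\sum_iR_i^t(p_t)+\cO(\beta\rho\omega).
\]
Since $D\pi(x_t)=P+\cO(\rho)$, this gives the formula for $p_{t+1}$. It also gives
\[
\Vert\nu_{t+1}\Vert\le(1-\beta h)\Vert\nu_t\Vert+\beta\rho\big(C_R+\cO(\omega)\big),
\]
which closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Write $N_i=N(\nabla f_i(w))$, which is smooth near $\cK$. Lemma~\ref{lem:slow} applies with $\rho=r$ and
\[
R_i(w)=\int_0^1\nabla^2f_i(w+yrN_i)N_i\,dy=\nabla\Vert\nabla f_i(w)\Vert+\cO(r).
\]
Now apply Lemma~\ref{lem:track} with step $\beta r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimer}]
Put $e_t=s^t/r$. Since $\Vert\mu_i^t\Vert\le Lr$, we have $e_{t+1}-e_t=\cO(\beta)$. So Lemma~\ref{lem:slow} applies with $\rho=r^2$ and
\[
R_i^t(w)=\frac12\int_{-1}^1(1-|y|)\nabla^3f_i(w+yre_t)[e_t,e_t]\,dy=\tfrac12\nabla^3f_i(w)[e_t,e_t]+\cO(r^2).
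\]
Each $\mu_i^{t+1}$ is a central difference computed at most $\tau$ rounds ago, at a point $p_t+\cO(r^2)$ and in a direction $e_t+\cO(\beta\tau)$. Hence $\mu_i^{t+1}/r=H_ie_t+\cO(\omega)$, where $\omega=\beta\tau+r^2$. It follows that
\[
e_{t+1}=N\big((I+\beta H)e_t+\cO(\beta\omega)\big).
\]
Let $\varphi_t$ be the tangent of the angle between $e_t$ and the line spanned by $u(p_t)$. By hypothesis, $\varphi_0=\cO(1)$. Applying $I+\beta H$ multiplies this tangent by at most $(1+\beta\Lambda_2)/(1+\beta\Lambda)\le1-c'\beta$, and $u(p_t)$ moves by $\cO(\beta r^2)$ per round. So while $\varphi_t\le\varphi_0+1$,
\[
\varphi_{t+1}\le(1-c'\beta)\varphi_t+\cO(\beta\omega).
\]
By induction this holds for all $t$, and $\varphi_t=\cO(\omega+\exp(-c'\beta t))$.

Since $P\nabla^3f[u,u]=\nabla_\Gamma\Lambda$, Lemma~\ref{lem:slow} gives
\[
p_{t+1}=p_t-\tfrac12\beta r^2\nabla_\Gamma\Lambda(p_t)+\beta r^2\,\cO\big(\omega+\exp(-c'\beta t)\big).
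\]
The errors sum to $\cO(\omega)$ over the horizon. Lemma~\ref{lem:track} and $w^t-p_t=\cO(r^2)$ complete the proof.
\end{proof}

\end{document}
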